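# CONDITIONAL CURVES ALONG ALMOST EVERY DIRECTION: POISSON APPROXIMATION WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

> Suppose that a covariate $\mathbf X\in\mathbb R^d$ and a response $\mathbf Y$ have a square integrable joint density with compact support. From $n$ independent observations, keep the responses for which $\langle\vartheta,\mathbf X\rangle$ falls in a window of width $a$ around $x$. For $d\ge10$ and almost every fixed $(\vartheta,x)$, these responses are within Hellinger distance $O(a+(na^5)^{1/2})$ of a Poisson sample from the conditional law at $x$. This is the bound known under second order smoothness, but no smoothness is assumed. For every $d\ge2$, the approximation holds throughout this class, at almost every $(\vartheta,x)$, for local samples of size $n^\alpha$ with $\alpha<\min\{(d-1)/(d+1),4/5\}$, and this exponent is sharp. The main tool is an inequality that limits the quadratic zeros of Radon transforms of nonnegative functions.

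*AMS subject classifications.* Primary 62G20; secondary 60G55, 44A12.

*Key words and phrases.* Projection pursuit, Poisson process, Hellinger distance, Radon transform, Fisher information of second order.

## 1. Introduction.

Falk and Reiss (1992) showed that the responses observed near a covariate value $x$ can be treated as a Poisson number of independent draws from the conditional d.f. $F(\cdot|x)$. For a real covariate and a window of width $a$, their Theorem 2 bounds the Hellinger error by

$$O\big(a+(na^5)^{1/2}\big).\tag{1.1}$$

Local samples of size $o(n^{4/5})$ are therefore admissible. The joint density $p$ is required to have an expansion

$$p(x+t,\mathbf y)^{1/2}=p(x,\mathbf y)^{1/2}\{1+t\,h(\mathbf y)+O(t^2r(\mathbf y))\},\tag{1.2}$$

where $h$ and $r$ have finite conditional fourth moments. In their last example they propose to replace a high-dimensional covariate $\mathbf X$ by a projection $\langle\vartheta,\mathbf X\rangle$. Condition (1.2) then becomes an assumption on the projected density. We ask whether any such assumption is needed: *does projection alone produce the bound* (1.1)*?*

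The available results obtain their rates from smoothness conditions. Falk, Hüsler and Reiss [(2010), Theorem 3.5.2] reach $o(n^{4/5})$ nearest neighbors under an expansion similar to (1.2). Bugni, Canay and Kim (2026) point out that such expansions restrict the way in which the conditional support may move. Under differentiability in quadratic mean they obtain $o(n^{2/3})$ neighbors, and they show that this assumption allows no polynomial improvement of the underlying local rate.

It is classical that almost every projection of a square integrable function on $\mathbb R^d$ gains $(d-1)/2$ derivatives; see Natterer (1986) and, for measures, Peres and Schlag (2000). This does not answer the question. The Hellinger distance involves square roots, and smoothness passes to a square root only to a limited extent unless the function is flat near its zeros [Ray and Schmidt-Hieber (2017)]. An infinitely differentiable density with quadratic zeros can limit the local sample to size $n^{3/4}$ at every point of an interval (Example 1). We prove that projections of *nonnegative* functions escape this obstruction. As a result, (1.1) holds almost everywhere when $d\ge10$, under an integrability condition alone. We also find the sharp exponent in each smaller dimension $d\ge2$. The dimension stays fixed, in contrast to results on typical projections such as those of Hall and Li (1993).

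Section 2 contains the approximation theorems and reduces them to a bound on Fisher information of second order. Section 3 proves the inequality for Radon transforms, and Section 4 derives the information bound from it. Section 5 gives examples.

## 2. Poisson model along a direction.

Let $(\mathbf X_i,\mathbf Y_i)$, $i\le n$, be independent copies of $(\mathbf X,\mathbf Y)$, which has density $f$ on $\mathbb R^d\times\mathbb R^m$. Our only assumption is

$$\|f\|_*:=\int\sum_{l\in\mathbb Z^d}\|f(\cdot,\mathbf y)\|_{L^2(l+[0,1]^d)}\,d\mathbf y<\infty.\tag{2.1}$$

By the Cauchy–Schwarz inequality, (2.1) holds if $\iint(1+|\mathbf x|+|\mathbf y|)^{d+m+1}f^2<\infty$. In particular, it holds for every square integrable $f$ with compact support.

For a unit vector $\vartheta$, let $p_\vartheta(x,\mathbf y)$ be the integral of $f(\cdot,\mathbf y)$ over the hyperplane $\langle\vartheta,\cdot\rangle=x$. This is a density of $(\langle\vartheta,\mathbf X\rangle,\mathbf Y)$. Write $p_\vartheta(x)$ for its first marginal and $F_\vartheta(\cdot|x)$ for the conditional d.f. We compare the point processes

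$$N_n=\sum_{i=1}^n1\{|\langle\vartheta,\mathbf X_i\rangle-x|\le a/2\}\,\varepsilon_{\mathbf Y_i},\qquad N_n^*=\sum_{i=1}^{\tau}\varepsilon_{\mathbf W_i}.$$

Here $\varepsilon_{\mathbf y}$ is the unit mass at $\mathbf y$, $\tau$ is Poisson with mean $nap_\vartheta(x)$, the $\mathbf W_i$ have d.f. $F_\vartheta(\cdot|x)$, and $\tau,\mathbf W_1,\mathbf W_2,\dots$ are independent. Let $H_n$ be the Hellinger distance between the laws of $N_n$ and $N_n^*$, normalized to have maximal value $2^{1/2}$.

Let $b_a$ be the uniform density on $[-a/2,a/2]$. Convolutions and primes refer to the scalar variable throughout. Put

$$D_a(\vartheta,x)=\int\big((b_a*p_\vartheta)^{1/2}-p_\vartheta^{1/2}\big)^2(x,\mathbf y)\,d\mathbf y.$$

For a function $g\ge0$ with locally absolutely continuous derivative, set $j[g]=(g'')^2/g$ where $g>0$, and $j[g]=0$ elsewhere. Finally, let

$$J(\vartheta,x)=\int j[p_\vartheta(\cdot,\mathbf y)](x)\,d\mathbf y.$$

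**THEOREM 1.** *Let $d\ge10$ and assume (2.1). For almost every $(\vartheta,x)$, the quantity $J(\vartheta,x)$ is well defined and finite, and*

$$\lim_{a\to0}a^{-4}D_a(\vartheta,x)=J(\vartheta,x)/2304.$$

*For almost every $(\vartheta,x)$, therefore, $H_n=O(a+(na^5)^{1/2})$ as $a\to0$, uniformly in $n$. If $na^5\to c\in[0,\infty)$, then*

$$H_n^2\to2\big(1-\exp\{-cJ(\vartheta,x)/4608\}\big).$$

**THEOREM 2.** *Let $2\le d\le9$ and assume (2.1). For almost every $(\vartheta,x)$ and every $\eta>0$, as $a\to0$,*

$$D_a(\vartheta,x)=O(a^{(d-1)/2-\eta}),\qquad H_n=O\big(a+(na^{(d+1)/2-\eta})^{1/2}\big).$$

**THEOREM 3.** *For all $d\ge2$ and $m\ge1$ there are a square integrable density $f$ with compact support and a constant $c>0$ such that*

$$D_a(\vartheta,x)\ge c\,a^{(d-1)/2}/\log^2a$$

*for all $\vartheta$, all $|x|\le1$ and all sufficiently small $a$.*

REMARKS. (i) The constants in Theorems 1 and 2 may depend on $f$, $\vartheta$, $x$ and $\eta$. The direction is fixed in advance and is not selected from the same data.

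(ii) In Theorem 1, for almost every $\vartheta$, the function $J(\vartheta,\cdot)$ is positive on a set of positive measure. Otherwise almost every $p_\vartheta(\cdot,\mathbf y)$ would be affine and integrable, hence zero.

(iii) Take $a=n^{\alpha-1}$ with $0<\alpha<1$, so that the local sample has size of order $n^\alpha$, and put

$$\alpha_d=\min\{(d-1)/(d+1),\,4/5\}.$$

If $\alpha<\alpha_d$, then $H_n\to0$ almost everywhere for every $f$ satisfying (2.1). If $\alpha>\alpha_d$, then $H_n\to2^{1/2}$ on a set of positive measure for some square integrable $f$ with compact support. This follows from Lemma 1 below, with Theorem 3 for $d\le9$ and Remark (ii) for $d\ge10$.

We need two elementary lemmas.

**LEMMA 1.** *If $p_\vartheta(x)<\infty$, then*

$$\big|H_n-(2-2e^{-naD_a/2})^{1/2}\big|\le3^{1/2}P\{|\langle\vartheta,\mathbf X\rangle-x|\le a/2\}.$$

*For each $\vartheta$, the right side is $O(a)$ at almost every $x$.*

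PROOF. By Lemma 1 of Falk and Reiss (1992), the right side bounds the distance between the truncated empirical process and the Poisson process with the same intensity. Passing to the responses cannot increase this distance. By their Lemma 2, Poisson processes with integrable intensities $\lambda_1,\lambda_2$ have squared distance $2-2\exp\{-\frac12\int(\lambda_1^{1/2}-\lambda_2^{1/2})^2\}$. Apply this to $na(b_a*p_\vartheta)(x,\cdot)$ and $nap_\vartheta(x,\cdot)$, and use the triangle inequality. The last assertion is Lebesgue's differentiation theorem. □

**LEMMA 2.** *If $g\ge0$ has a locally absolutely continuous derivative, then*

$$a^{-4}\big((b_a*g)^{1/2}-g^{1/2}\big)^2\le\tfrac1{64}\,b_a*j[g].\tag{2.2}$$

*At common Lebesgue points of $g''$ and $j[g]$, the left side tends to $j[g]/2304$ as $a\to0$.*

PROOF. Taylor's formula gives $b_a*g-g=w_a*g''$, where $w_a(t)=(a/2-|t|)_+^2/(2a)$. We have $w_a\le a^2b_a/8$ and $\int w_a=a^2/24$. Since $g''=0$ almost everywhere on $\{g=0\}$, we have $|g''|=(g\,j[g])^{1/2}$ almost everywhere. Hence

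$$(b_a*g-g)^2\le\tfrac1{64}a^4(b_a*g)(b_a*j[g]),$$

which implies (2.2). Where $g>0$, the limit follows from $a^{-2}(b_a*g-g)\to g''/24$. Where $g=0$, it follows from (2.2). □

We now introduce coordinates. Put

$$k=d-1,\qquad s=k/2,\qquad U=[0,1]^k,$$

and write points of $\mathbb R^d$ as $(v,z)\in\mathbb R^k\times\mathbb R$. Define the Radon transform

$$R\varphi(u,t)=\int\varphi(v,t-\langle u,v\rangle)\,dv.$$

After permuting coordinates and changing signs, which preserves (2.1), any direction has the form $\vartheta=(u,1)/\lambda$ with $u\in U$ and $\lambda=|(u,1)|\in[1,d^{1/2}]$. Then

$$p_\vartheta(x,\mathbf y)=\lambda\,R[f(\cdot,\mathbf y)](u,\lambda x).\tag{2.3}$$

Let $\psi=b_{1/2}*b_{1/4}*b_{1/8}*\cdots$. This is a $C^\infty$ density supported in $[-1/2,1/2]$. Its dilates $\psi_\delta=\psi(\cdot/\delta)/\delta$ satisfy $\psi_\delta=b_{\delta/2}*\psi_{\delta/2}$.

From now on $\|\cdot\|$ is the norm of $L^2(U\times\mathbb R)$, and $\iint$ is the integral over $U\times\mathbb R$. The symbol $\lesssim$ hides constants that depend only on $d$ and, where it occurs, on $\eta$. The following information bound is proved in Section 4.

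**THEOREM 4.** *Let $\varphi\ge0$ be square integrable and vanish outside $[0,1]^d$, and let $g=R\varphi$.*

(i) *If $d\ge10$, then $\iint(|g''|+j[g])\lesssim\|\varphi\|$.*

(ii) *If $2\le d\le9$, then $\iint j[\psi_\delta*g]\lesssim\delta^{s-4-\eta}\|\varphi\|$ for every $\eta>0$ and $\delta=1,\frac12,\frac14,\dots$.*

To pass from one cube to $\mathbb R^d$, we use two consequences of the Cauchy–Schwarz inequality for nonnegative terms:

$$j\Big[\sum g_l\Big]\le\sum j[g_l],\qquad\Big(\big(\sum\alpha_l\big)^{1/2}-\big(\sum\beta_l\big)^{1/2}\Big)^2\le\sum(\alpha_l^{1/2}-\beta_l^{1/2})^2.\tag{2.4}$$

The first holds almost everywhere when $\sum\int(g_l+|g_l''|)<\infty$. Note also that translating $\varphi$ only translates $R\varphi(u,\cdot)$ for each $u$.

PROOF OF THEOREM 1. Split $f(\cdot,\mathbf y)$ into its restrictions to unit cubes. By Theorem 4(i), (2.3) and (2.4), almost every $p_\vartheta(\cdot,\mathbf y)$ has a version with absolutely continuous derivative, and

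$$\int\!\!\int J(\vartheta,x)\,dx\,d\vartheta\lesssim\|f\|_*.$$

By Fubini's theorem, almost every $(\vartheta,x)$ has two properties. First, $x$ is a Lebesgue point of $J(\vartheta,\cdot)$. Second, for almost every $\mathbf y$, the function $p_\vartheta(\cdot,\mathbf y)$ agrees with that version at $x$, and $x$ is a Lebesgue point as required in Lemma 2.

Consider (2.2) at such a point, as an inequality between functions of $\mathbf y$. Its right side converges almost everywhere, and the integral of its right side converges to the integral of the limit. The generalized dominated convergence theorem gives the limit of $a^{-4}D_a$. Lemma 1 gives the remaining assertions. □

PROOF OF THEOREM 2. We may suppose $\eta<s$. Take $\varphi$, $g$ and $\delta$ as in Theorem 4(ii), and put $g_\delta=\psi_\delta*g$. Since $g_\delta=b_{\delta/2}*g_{\delta/2}$, Lemma 2 gives

$$\|g_\delta^{1/2}-g_{\delta/2}^{1/2}\|^2\lesssim\delta^{s-\eta}\|\varphi\|.$$

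Also $g_\delta\to g$ in $L^1$. Summing a geometric series of norms shows that $e_\delta=(g_\delta^{1/2}-g^{1/2})^2$ satisfies $\iint e_\delta\lesssim\delta^{s-\eta}\|\varphi\|$.

Compare $b_a*g$, $b_a*g_\delta$, $g_\delta$ and $g$ in turn. Minkowski's inequality, Lemma 2 and $b_a\le2b_\delta$ yield

$$\sup_{\delta/2\le a\le\delta}\big((b_a*g)^{1/2}-g^{1/2}\big)^2\lesssim b_\delta*e_\delta+\delta^4\,b_\delta*j[g_\delta]+e_\delta.$$

The right side has integral $\lesssim\delta^{s-\eta}\|\varphi\|$. Multiplying by $\delta^{2\eta-s}$ and summing over $\delta$, we obtain

$$\iint\sup_{a\le1}a^{2\eta-s}\big((b_a*g)^{1/2}-g^{1/2}\big)^2\lesssim\|\varphi\|.$$

Sum over the unit cubes by (2.4), integrate over $\mathbf y$ and use (2.3). This shows that $D_a=O(a^{s-2\eta})$ almost everywhere. Let $\eta$ tend to zero along a sequence and apply Lemma 1. □

PROOF OF THEOREM 3. It suffices to treat $m=1$, since independent uniform coordinates may be appended to the response. Choose disjoint intervals $I_{\nu,i}$ of length $\nu^{-2}$ in a bounded set, for $\nu\ge1$ and $1\le i\le d$. Let $Y$ have constant density on each $I_{\nu,i}$, with

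$$P\{Y\in I_{\nu,i}\}=\pi_\nu:=c_0\,2^{-\nu s}\nu^{-2},$$

where $c_0$ makes the total mass one.

Put $L=4d^{1/2}$ and $r=2^{-\nu}$. Given that $Y$ has relative position $\xi\in[0,1)$ in $I_{\nu,i}$, let $\mathbf X$ be uniform on the union of the balls of radius $r$ with centers

$$(l+\xi)Lr\,\mathbf e_i,\qquad l\in\mathbb Z,\ |l|\le2^\nu,$$

where $\mathbf e_i$ is the $i$th coordinate vector. This union has volume of order $2^{-2\nu s}$. Hence $f$ has compact support and $\int f^2\lesssim\sum\pi_\nu^2\nu^22^{2\nu s}<\infty$.

Given $\vartheta$ and small $a$, choose $i$ with $|\vartheta_i|\ge d^{-1/2}$ and $\nu$ with $2Lr\le a<4Lr$. The projected centers have spacing between $4r$ and $Lr$, and they extend over $[-2,2]$. Let $|x|\le1$. For at least half of the values of $\xi$, no projected center is within $r$ of $x$, so $p_\vartheta(x,y)=0$. For every $\xi$, the window contains the projection of a whole ball, so

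$$(b_a*p_\vartheta)(x,y)\ge\frac{\pi_\nu\nu^2}{(2^{\nu+1}+1)a}\gtrsim\pi_\nu\nu^2.$$

Integration over $I_{\nu,i}$ gives $D_a\gtrsim\pi_\nu$. □

## 3. Zeros of Radon transforms.

The Fourier transform of $R\varphi(u,\cdot)$ at $\tau$ is $\hat\varphi(\tau u,\tau)$. For a bounded set $B\subset\mathbb R^k$ and $\sigma>0$, the substitution $\zeta=(\tau u,\tau)$ gives the classical estimate

$$\int_B\int_{|\tau|\le1/\sigma}|\tau|^{k}|\hat\varphi(\tau u,\tau)|^2\,d\tau\,du\le\int_{|\zeta|\le C_B/\sigma}|\hat\varphi(\zeta)|^2\,d\zeta.\tag{3.1}$$

Below, $B$ stands for bounded boxes that depend only on $d$. We write $\Pi_\sigma$ for the projection onto the frequencies $|\tau|\le1/\sigma$ in the variable $t$.

For the rest of this section let $1\le k\le8$, so that $s\le4$. For $\varphi\in L^2(U\times\mathbb R)$ put

$$T\varphi=\psi_\delta*R\varphi,\qquad Q_h\varphi=h^2(T\varphi)''-T\varphi.$$

These are smooth functions on $\mathbb R^k\times\mathbb R$.

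**THEOREM 5.** *Let $1\le k\le8$ and $\eta>0$. For all nonnegative $\varphi\in L^2(U\times\mathbb R)$ and $0<\delta\le h\le1$,*

$$\|(Q_h\varphi)_+\|\lesssim\delta^{s-4}h^{4-\eta}\|\varphi\|.$$

For $k=8$ the bound does not involve $\delta$. By comparison, a smooth function with a quadratic zero along a hypersurface would give the order $h^{5/2}$.

The reason for the improvement is that mass at $v$ is shifted in $t$ with velocity $v$ as $u$ varies. If the mass responsible for a zero is concentrated in $v$, we can rescale. If it is spread out, the zero is confined to a set of codimension two. This alternative is the broad–narrow decomposition of Bourgain and Guth (2011). We then pass repeatedly between $Q_h$ and its adjoint, in the spirit of the refinements of Christ (1998), in order to use codimension two on both sides.

Fix $\delta\le h$ and an integer $K\ge3$. Put

$$\kappa=2^{-11}K^{-k-2},\qquad h_0=h\kappa^{-1/2},\qquad\ell=\log(1/h),$$

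and suppose $h_0\le1$. Call a measurable set in $U\times\mathbb R$ *$r$-thin* if it meets every axis-parallel cube of side $\sigma\le r$ in measure at most $16h_0^2\sigma^{k-1}$. Every measurable set is $h_0$-thin.

In the next two lemmas, $\varphi\ge0$ has norm one and vanishes outside an $r$-thin subset of $U\times[0,1]$, where $r\ge h_0$. For a bounded function $\chi(v)$ write

$$g_\chi=T(\chi\varphi),\qquad G_\chi=g_\chi'',\qquad g=g_1,\qquad A=g''.$$

Differentiation under the integral gives

$$(\alpha\partial_{u_i}+\beta\partial_t)g_\chi=\partial_tg_{(\beta-\alpha v_i)\chi}.\tag{3.2}$$

Let $\Omega=\{Q_h\varphi>0\}\cap(U\times\mathbb R)$. On $\Omega$ we have

$$0\le g<h^2A,\qquad Q_h\varphi\le h^2A.\tag{3.3}$$

Partition $U$ into $K^k$ cubes $I$ of side $1/K$, and abbreviate $G_I=G_{1_I}$, so that $A=\sum G_I$. Let $\Omega_0$ be the part of $\Omega$ where some $G_I\ge2^{-k-1}A$.

At any other point of $\Omega$, the cubes with $G_I\ge A/(2K^k)$ contribute at least $A/2$ to the sum. There are therefore more than $2^k$ of them, and two of them are separated by at least $1/K$ in some coordinate. Hence $\Omega=\Omega_0\cup\Omega_1\cup\dots\cup\Omega_k$, where $\Omega_i$, $i\ge1$, consists of the points of $\Omega$ at which

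$$\min(G_I,G_{I'})\ge A/(2K^k)\tag{3.4}$$

for two cubes $I,I'$ separated by at least $1/K$ in coordinate $i$.

Fix $i\ge1$. A *plane* will mean a plane in which only $(u_i,t)$ vary. Let $S(P,\rho)$ be the closed axis-parallel square with center $P$ and side $2\rho$ in the plane through $P$. Define

$$\operatorname{osc}_\rho(P)=\sum_\chi\ \min_{\Lambda\text{ affine}}\ \max_{S(P,\rho)}|G_\chi-\Lambda|,$$

where $\chi$ runs through $1$, $v_i$, $v_i^2$ and the $K^k$ indicators $1_I$. For $\rho=h_0,2h_0,4h_0,\dots$ put

$$V_\rho=\{P\in\Omega_i:\operatorname{osc}_\rho(P)\le\kappa A(P)\},$$

and put $V_{h_0/2}=\Omega_i$. These sets decrease as $\rho$ increases.

**LEMMA 3.** *In every plane, $V_\rho$ meets each axis-parallel square of side at most $\rho$ in area at most $16h_0^2$. In particular, $V_\rho$ is $\rho$-thin. It is empty for $\rho\ge10$.*

PROOF. The case $\rho=h_0/2$ is trivial, so let $\rho\ge h_0$. Let $P\in V_\rho$, let $(\alpha,\beta)$ be a unit vector, and put $\chi=(\beta-\alpha v_i)^2$. By (3.2), $G_\chi$ is the second derivative of $g$ in the direction $(\alpha,\beta)$. We first show that

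$$G_\chi(P)\ge10\kappa A(P).\tag{3.5}$$

On one of the two cubes in (3.4), say $I$, we have $\chi\ge(8K)^{-2}$. This is clear if $|\alpha|\le1/4$. Otherwise it holds because $\beta/\alpha$ has distance at least $1/(2K)$ from the $i$th side of one of the cubes.

Thus $\chi_0=\chi-(8K)^{-2}1_I$ takes values in $[0,2]$. Since $\varphi\ge0$, it follows that $0\le g_{\chi_0}\le2g$. Moreover, $\chi$ and $\chi_0$ are combinations of the weights in $\operatorname{osc}_\rho$ with coefficients of modulus at most one. Each of $G_\chi$ and $G_{\chi_0}$ is therefore within $\kappa A(P)$ of an affine function on $S(P,\rho)$. With $\mathbf e$ the unit vector in the $t$-direction, (3.3) gives

$$\begin{aligned}0&\le g_{\chi_0}(P+\rho\mathbf e)+g_{\chi_0}(P-\rho\mathbf e)\\&=2g_{\chi_0}(P)+\int_{-\rho}^{\rho}(\rho-|y|)\,G_{\chi_0}(P+y\mathbf e)\,dy\\&\le4h^2A(P)+\rho^2\big(G_{\chi_0}(P)+2\kappa A(P)\big).\end{aligned}$$

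As $h^2\le\kappa\rho^2$, we get $G_{\chi_0}(P)\ge-6\kappa A(P)$. By (3.4), $(8K)^{-2}G_I(P)\ge16\kappa A(P)$. Adding the two inequalities proves (3.5).

Now let $P,P'\in V_\rho$ lie in one plane at distance $2b\in(0,\rho]$, labeled so that $A(P')\le A(P)$. Take $(\alpha,\beta)$ parallel to $P'-P$, and let $\Lambda$ be the affine approximation of $G_\chi$ on $S(P,\rho)$. By (3.5) at both points,

$$\Lambda(P)\ge9\kappa A(P),\qquad\Lambda(P')\ge-\kappa A(P).$$

Hence $\Lambda\ge4\kappa A(P)$ at the midpoint $P_0$. The same formula for second differences, together with (3.3) and $g(P_0)\ge0$, gives

$$3\kappa A(P)b^2\le g(P)+g(P')-2g(P_0)\le2h^2A(P).$$

Thus $|P-P'|\le2h_0$. Each quarter of a square of side at most $\rho$ therefore meets $V_\rho$ in area at most $4h_0^2$. Thinness follows from Fubini's theorem.

Finally, for $u\in U$ the function $g(u,\cdot)$ vanishes outside an open interval of length $k+2\le10$. If $P\in\Omega$ and $\rho\ge10$, then $A(P\pm\rho\mathbf e)=0$, which forces $\operatorname{osc}_\rho(P)\ge A(P)/2$. □

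**LEMMA 4.** *For $h_0\le\rho\le30$,*

$$\|\operatorname{osc}_\rho\|_{L^2(B\times\mathbb R)}\lesssim K^k\ell\,\delta^{s-4}\rho\,h_0\max(1,\rho/r).$$

PROOF. Put $\omega(\sigma)=\min\{1,h_0/\min(\sigma,r)\}$. We first show that, whenever $|\chi|\le1$,

$$\|\partial_t^4\Pi_\sigma g_\chi\|_{L^2(B\times\mathbb R)}\lesssim\delta^{s-4}\omega(\sigma).\tag{3.6}$$

Since $s\le4$, we have $|\tau|^4|\hat\psi(\delta\tau)|\lesssim\delta^{s-4}|\tau|^s$. By (3.1), it suffices to show that the $L^2$ norm of $\widehat{\chi\varphi}$ on $\{|\zeta|\le C_B/\sigma\}$ is $\lesssim\omega(\sigma)$. Plancherel's theorem bounds it by a constant.

For the other bound, let $\Phi$ be the uniform density on a centered cube in $\mathbb R^d$ of side $c\min(\sigma,r)$. Choose $c\le1$ so small that $|\hat\Phi|\ge1/2$ on $\{|\zeta|\le C_B/\sigma\}$. If $E$ is the thin set carrying $\varphi$, then, with convolution in $\mathbb R^d$,

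$$|\Phi*(\chi\varphi)|^2\le(\Phi*1_E)(\Phi*\varphi^2)\lesssim\big(h_0/\min(\sigma,r)\big)^2\,\Phi*\varphi^2.$$

Integration and Plancherel's theorem prove (3.6).

Let $\nabla^2$ be the Hessian in $(u_i,t)$, and let $\chi$ be one of the weights in $\operatorname{osc}_\rho$. By (3.2), the entries of $\nabla^2\Pi_\sigma G_\chi$ have the form estimated in (3.6). Decompose

$$G_\chi=\Pi_\rho G_\chi+\sum_{\sigma=\rho,\rho/2,\dots}F_\sigma,\qquad F_\sigma=(\Pi_{\sigma/2}-\Pi_\sigma)G_\chi.$$

The frequencies of $F_\sigma$ exceed $1/\sigma$. Hence both $\sigma^{-2}F_\sigma$ and $\nabla^2F_\sigma$ have norm $\lesssim\delta^{s-4}\omega(\sigma)$ in $L^2(B\times\mathbb R)$.

On the two-dimensional square $S=S(P,\rho)$, the Sobolev and Poincaré inequalities give, for smooth $F$ and $\sigma\le\rho$,

$$\min_\Lambda\max_S|F-\Lambda|^2\lesssim\rho^2\!\int_S|\nabla^2F|^2,\qquad\max_S|F|^2\lesssim\int_S\big(\sigma^{-2}F^2+\sigma^2|\nabla^2F|^2\big).$$

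Use the first for $\Pi_\rho G_\chi$ and the second for $F_\sigma$. Integration over $P$ contributes a factor $4\rho^2$ and enlarges $B$ by a bounded amount. The weight $\chi$ therefore contributes to the norm of $\operatorname{osc}_\rho$ at most a constant times

$$\delta^{s-4}\rho\sum_{\sigma=\rho,\rho/2,\dots}\sigma\omega(\sigma).$$

The terms with $\sigma\le h_0$ sum to at most $2h_0$. There are $\lesssim\ell$ other terms, each at most $h_0\max(1,\rho/r)$. Summing over the $K^k+3$ weights finishes the proof. □

PROOF OF THEOREM 5. Let $\Gamma(h)$ be the supremum of $\delta^{4-s}\|(Q_h\varphi)_+\|$ over $\delta\le h$ and nonnegative $\varphi$ of norm one. We have $\|T\varphi\|\le\|\varphi\|$ by Minkowski's inequality, and $\|\partial_t^4T\varphi\|\lesssim\delta^{s-4}\|\varphi\|$ by (3.1). Hence $\Gamma$ is bounded on $(0,1]$.

For fixed $\delta$, $h$ and $K$, let $\Gamma_r$ be the supremum of the same quantity over those $\varphi$ that vanish outside an $r$-thin set. For $r=h_0$ this is no restriction on $\varphi$. Put $h'=2^{s+1}h$ and suppose $Kh'\le1$. We shall prove that, for $r\ge h_0$,

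$$\Gamma_r\lesssim K^{-4}\Gamma(Kh')+\ell^2K^{3k+5}h^4+\Gamma_{Kr}\,1\{Kr<10\}.\tag{3.7}$$

Split $\varphi$ into its restrictions $\varphi_l$ to $\{l\le z<l+1\}$, $l\in\mathbb Z$. Then $(Q_h\varphi)_+\le\sum(Q_h\varphi_l)_+$, and at most $k+3$ terms are nonzero at any point of $U\times\mathbb R$. By translation in $z$, we may therefore suppose that $\varphi$ is as in Lemmas 3 and 4. The three terms in (3.7) come from three parts of $\Omega$.

*The set $\Omega_0$.* At a point of $\Omega_0$, for a suitable cube $I$, (3.3) gives

$$Q_h\varphi\le2h^2A-g\le2^{k+2}h^2G_I-g_{1_I}=Q_{h'}(1_I\varphi).$$

If $I=v_0+U/K$, put $\varphi^I(v,z)=\varphi(v_0+v/K,z/K)$ for $v\in U$. Then $\|\varphi^I\|=K^{(k+1)/2}\|1_I\varphi\|$ and

$$T(1_I\varphi)(u,t)=K^{-k}(\psi_{K\delta}*R\varphi^I)\big(u,K(t-\langle u,v_0\rangle)\big).$$

Consequently,

$$\|(Q_{h'}(1_I\varphi))_+\|\le K^{-k-1/2}(K\delta)^{s-4}\Gamma(Kh')\|\varphi^I\|=\delta^{s-4}K^{-4}\Gamma(Kh')\|1_I\varphi\|.$$

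Summing the squares over $I$ gives the first term of (3.7).

Now fix $i\ge1$, and let $\rho^*$ be the first of the scales $h_0,2h_0,\dots$ that is at least $Kr$. Then $\Omega_i$ is the union of $V_{\rho^*}$ and the sets $V_\rho\setminus V_{2\rho}$ with $h_0/2\le\rho<Kr$.

*The sets $V_\rho\setminus V_{2\rho}$.* By Lemma 3 only $\rho<10$ matters, so there are $\lesssim\ell$ such sets. On each of them $A\le\kappa^{-1}\operatorname{osc}_{2\rho}$. Tile every plane by squares of side $\rho$. If $P$ and $P'$ belong to one square, then $\operatorname{osc}_{2\rho}(P)\le\operatorname{osc}_{3\rho}(P')$. By Lemma 3, $V_\rho$ occupies a fraction at most $16h_0^2/\rho^2$ of each square. Using (3.3), Lemma 4 and $\rho/r<K$, we obtain

$$\|Q_h\varphi\|_{L^2(V_\rho\setminus V_{2\rho})}\le\frac{4h^2h_0}{\kappa\rho}\|\operatorname{osc}_{3\rho}\|_{L^2(B\times\mathbb R)}\lesssim\delta^{s-4}\ell K^{k+1}\kappa^{-2}h^4.$$

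Summing over $\rho$ gives the second term of (3.7).

*The set $V_{\rho^*}$.* By Lemma 3 this set is $Kr$-thin, and it is empty if $Kr\ge10$. Let $w=1_{V_{\rho^*}}Q_h\varphi\ge0$, and let a tilde denote reflection in the last variable. The kernel of $Q_h$ is a function of $t-z-\langle u,v\rangle$, so

$$\|w\|^2=\langle Q_h\varphi,w\rangle=\langle Q_h\tilde w,\tilde\varphi\rangle\le\|(Q_h\tilde w)_+\|\le\delta^{s-4}\Gamma_{Kr}\|w\|.$$

This gives the third term and proves (3.7).

Fix $0<\epsilon<1/(3k+6)$ and take $K=\lceil h^{-\epsilon}\rceil$. For small $h$, the requirements $K\ge3$, $h_0\le1$ and $Kh'\le1$ are met. Apply (3.7) with $r=h_0,Kh_0,K^2h_0,\dots$. The last term disappears after at most $1+1/\epsilon$ steps. Taking the supremum over $\delta$, we find

$$\Gamma(h)\le C_\epsilon\big(K^{-4}\Gamma(Kh')+\ell^2K^{3k+5}h^4\big).$$

Thus a bound $\Gamma(h)=O(h^\gamma)$ with $0\le\gamma<4$ implies the same bound with exponent

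$$\min\{\gamma+\epsilon(4-\gamma),\ 4-(3k+6)\epsilon\}.$$

Starting from $\gamma=0$, finitely many repetitions reach $4-(3k+6)\epsilon$. Since $\epsilon$ is arbitrarily small, the theorem follows. □

## 4. Second order information of projections.

To apply Theorem 5, we sort points by the size of $g/g''$. For $h=1,\frac12,\frac14,\dots$ put

$$q_h=(h^2g''-g)_+,\qquad Z_h=\{g''>0,\ h^2g''/16<g\le h^2g''/4\}.$$

On $Z_h$ we have $q_h\ge\frac34h^2g''$, and hence

$$j[g]\le16h^{-2}g''\le22h^{-4}q_h.\tag{4.1}$$

The remaining points are handled by a standard argument for nonnegative functions; compare Fefferman and Phong (1978).

**LEMMA 5.** *Let $g\ge0$ vanish for $|t|\ge k+2$ and have four $t$-derivatives in $L^2(U\times\mathbb R)$. Then*

$$\iint j[g]\lesssim\|g''\|+\|g^{(4)}\|+\sum_h\int_{Z_h}j[g].$$

PROOF. At points outside $\bigcup Z_h$ with $g''\ge0$, we have $j[g]\le4g''$. Let $M$ be the Hardy–Littlewood maximal function of $g^{(4)}$ in $t$. Taylor's formula gives

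$$0\le g(t+y)+g(t-y)\le2g(t)+g''(t)y^2+M(t)y^4$$

for all $y$. Where $g''<0$, minimization over $y$ gives $j[g]\le8M$. The lemma follows because $\|M\|\lesssim\|g^{(4)}\|$ and the range of $t$ is bounded. □

PROOF OF THEOREM 4. By homogeneity we may suppose $\|\varphi\|=1$.

(i) Here $k\ge9$. By (3.1) and $\|g\|\le1$,

$$\int_U\|g(u,\cdot)\|_{H^{9/2}}^2\,du\lesssim1,\tag{4.2}$$

where $H^{9/2}$ is the $L^2$ Sobolev space. This bounds $\iint|g''|$ and the first two terms in Lemma 5.

We claim that

$$\|q_h\|\lesssim h^{4-\eta}.\tag{4.3}$$

Write $u=(u_1,u_2)$ and $v=(v_1,v_2)$ with $u_1,v_1\in\mathbb R^8$. For fixed $u_2$, the function $g$ is the Radon transform of

$$(v_1,z)\mapsto\int\varphi(v_1,v_2,z-\langle u_2,v_2\rangle)\,dv_2,$$

which is nonnegative and has norm at most one. Apply Theorem 5 with $k=8$, let $\delta\to0$, and integrate the squared bound over $u_2$. This proves (4.3).

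To remove the loss $h^{-\eta}$, we show that the set $Z_h'=Z_h\cap\{j[g]>h^{1/5}\}$ is small. Put $r=h^{19/20}$. On each interval $[lr,(l+1)r)$, let $\pi(u,\cdot)$ be the Taylor polynomial of degree four of $\Pi_rg(u,\cdot)$ at the left endpoint. By (4.2),

$$\|g-\Pi_rg\|\lesssim r^{9/2},\qquad\|(g-\Pi_rg)''\|\lesssim r^{5/2},\qquad\|(\Pi_rg)^{(5)}\|\lesssim r^{-1/2}.$$

Hence $\|g-\pi\|\lesssim r^{9/2}$ and $\|g''-\pi''\|\lesssim r^{5/2}$, with $\pi''$ taken piecewise. By Chebyshev's inequality, the bounds

$$|g-\pi|\le h^{21/5}/64,\qquad|g''-\pi''|\le h^{11/5}/32\tag{4.4}$$

hold outside a set of measure $\lesssim r^9h^{-42/5}+r^5h^{-22/5}\lesssim h^{3/20}$.

On $Z_h'$ we have $g''>h^{11/5}/16$ by (4.1). At points of $Z_h'$ satisfying (4.4), it follows that

$$\pi''\ge g''/2>0,\qquad|\pi|\le h^2g''/2\le h^2\pi''.$$

A nonconstant polynomial of degree at most four satisfies $|\pi''/\pi|\le12/\Delta^2$, where $\Delta$ is the distance to its nearest complex root. These points therefore lie within $4h$ of a root. For each $u$ they occupy length at most $32h$ in each of $\lesssim1/r$ intervals. Altogether $|Z_h'|\lesssim h^{1/20}$.

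By (4.1) and (4.3),

$$\int_{Z_h}j[g]\lesssim h^{1/5}+h^{-4}\|q_h\|\,|Z_h'|^{1/2}\lesssim h^{1/5}+h^{1/40-\eta}.$$

With $\eta=1/80$ this is summable over $h$, and Lemma 5 proves (i).

(ii) Apply Lemma 5 and (4.1) with $T\varphi$ in place of $g$. The first two terms in Lemma 5 are $\lesssim\delta^{s-4}$, so it remains to bound $\sum_hh^{-4}\iint q_h$.

By Theorem 5, the terms with $h\ge\delta$ sum to $\lesssim\delta^{s-4-\eta}$. For $h<\delta$ we have $q_h\le q_\delta$, and $\iint q_\delta\lesssim\delta^{s-\eta}$. The terms with $\delta^{1+\eta}\le h<\delta$ therefore sum to $\lesssim\delta^{s-4-5\eta}$.

For the remaining terms, let $\beta$ be the convolution of the first $\nu\ge5$ factors of $\psi$. It is twice continuously differentiable and positive in the interior of its support. Near each endpoint it is a constant multiple of the $(\nu-1)$th power of the distance to that endpoint. For small $\lambda$, the function $(\lambda^2\beta''-\beta)_+$ thus vanishes except within $O(\lambda)$ of the endpoints, and its integral is $O(\lambda^\nu)$. Rescale by $\delta$, and convolve with the other factors of $\psi_\delta$ and with $R\varphi\ge0$. This gives

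$$\iint q_h\le C_\nu(h/\delta)^\nu,\qquad h\le\delta.$$

If $\nu\eta\ge4(1+\eta)$, the terms with $h<\delta^{1+\eta}$ sum to $\lesssim1$. Replacing $\eta$ by $\eta/5$ proves (ii). □

## 5. Examples and applications.

The first two examples show what smoothness and boundedness cannot achieve by themselves. The other two apply the theorems.

EXAMPLE 1 (Quadratic zeros). Take a real covariate and a real response with a compactly supported $C^\infty$ density $p$ that equals $c(x-y)^2$ on $[-2,2]^2$, where $c>0$. For $|x|\le1$, small $a$ and $|y-x|\le a/10$,

$$p(x,y)\le ca^2/100,\qquad(b_a*p)(x,y)\ge ca^2/12.$$

Hence $D_a$ is at least of order $a^3$ at every such $x$. By Lemma 1, the approximation fails for local samples larger than order $n^{3/4}$. Thus Theorem 1, and Theorem 2 for $d=8,9$, cannot be deduced from differentiability of the projected density alone, whatever its order.

EXAMPLE 2 (Moving supports). Let $\mathbf Y$ be uniform on the ball of radius 3 in $\mathbb R^d$. Let $\mathbf X-\mathbf Y$ be uniform on the unit ball and independent of $\mathbf Y$. Then

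$$p_\vartheta(x,\mathbf y)=c\big(1-(x-\langle\vartheta,\mathbf y\rangle)^2\big)_+^{(d-1)/2},\qquad|\mathbf y|\le3.$$

The conditional support moves with $x$, so (1.2) fails for every $\vartheta$ and $|x|\le1$. Theorem 1 nevertheless applies when $d\ge10$. On the other hand, the values of $\mathbf y$ with $0<\langle\vartheta,\mathbf y\rangle-x-1<a/4$ show that $D_a\gtrsim a^{(d+1)/2}$ for $|x|\le1$. For $d\le6$, the conclusion of Theorem 1 therefore fails even for a uniform density on a convex body.

EXAMPLE 3 (Conditional quantiles). Let $m=1$ and $d\ge10$, and assume (2.1). For each sample size, take the distribution-free confidence interval of level $1-\gamma$ for a given quantile. Its endpoints are order statistics, or are infinite for small samples. Compute this interval from the points of $N_n$.

Under $N_n^*$, conditioning on $\tau$ shows that it covers the quantile of $F_\vartheta(\cdot|x)$ with probability at least $1-\gamma$. Probabilities under the two processes differ by at most $H_n$. For almost every $(\vartheta,x)$ with $p_\vartheta(x)>0$, the actual coverage is therefore at least

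$$1-\gamma-O\big(a+(na^5)^{1/2}\big).$$

No continuity of $f$ in either variable is needed.

EXAMPLE 4 (Scores of projections). For a density $g$ on the line, $\int j[g]$ is the Fisher information of order two of Lions and Toscani (1995). Bobkov (2024) shows that it is finite for sums of six independent variables with densities of bounded variation. His Theorem 1.3 states that

$$\int(g'/g)^4g\le3\int j[g].$$

Theorem 4(i) gives a counterpart without independence or bounded variation. If $d\ge10$ and $\mathbf X$ has a square integrable density with compact support, then almost every projection $\langle\vartheta,\mathbf X\rangle$ has finite information of order two, and its score has a finite fourth moment.

Theorem 3 shows that Theorem 1 is false for $d\le8$. For $d=9$ the exponent is already $4/5$, but we have not decided whether the factor $a^{-\eta}$ in Theorem 2 can be removed there.
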